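# ON THE ASYMMETRY OF ORIGIN AND DESTINATION IN TRANSIT NETWORKS

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal transit strategies from all origins to one destination can be computed in almost linear time. We study the opposite problem, from one origin to all destinations, in a network with $m$ links and at most $\Delta$ lines to board at each stop. A shortest path tree approximates the expected travel times within a factor $\Delta$. We first consider monotone programs, that is, fixed sequences of nondecreasing operations with two arguments. For all $\delta,\varepsilon>0$, such a program needs $m^{2-\varepsilon}$ steps in the worst case to reach the factor $(1-\delta)\Delta$. This holds without unproved hypotheses, even for acyclic networks with equal frequencies. For exact times the same bound holds on a single corridor served by six lines. On corridors with a fixed number of equally frequent lines and a polynomial range of times, however, any fixed relative accuracy can be reached in almost linear time. Both lower bounds are then extended to arbitrary algorithms, for fixed $\Delta$, under the orthogonal vectors hypothesis.

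## 1. Introduction

This paper examines whether optimal strategies can be computed one origin at a time. For shortest paths the direction is immaterial, since the links may be reversed. When Spiess [18] introduced optimal strategies, he observed that waiting destroys this symmetry, and he asserted that an efficient computation has to proceed by destination. To find the travel times from a single origin, as is needed for an accessibility map, his algorithm is therefore run once for each destination. This takes $O(m^2\log m)$ operations. We know of no proof of his assertion. We ask whether it is true, and how much accuracy must be given up to avoid the quadratic cost.

The standard methods of transit assignment work backward from the destination (Spiess and Florian [19], Nguyen and Pallottino [14]). The closest lower bounds come from other fields. Chatterjee et al. [9] give a conditional quadratic bound for deciding whether each of many targets can be reached almost surely in a Markov decision process. Borassi [8] gives one for counting the nodes reachable from each node of a graph. Abboud et al. [2] obtain conditional bounds for approximating inner products, and we use their construction in Section 6. Unconditional, nearly quadratic bounds for monotone Boolean circuits with many outputs go back to Wegener [20].

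These results leave our question open. The construction in [9] forces the traveler into dead ends, whereas a transit rider may refuse any line. The bound in [8] transfers to exact travel times only by way of a stop with an unbounded number of lines. None of them identifies the accuracy at which the cost changes from linear to quadratic.

The paper is organized as follows. Section 2 states the problem and shows that shortest paths give the ratio $\Delta$. Section 3 defines monotone programs. Section 4 contains the main result, that within this class any fixed ratio below $\Delta$ has nearly quadratic cost. Section 5 treats corridors. Section 6 gives conditional bounds for arbitrary algorithms, and Section 7 lists what remains open. A combinatorial bound used in Sections 4 and 5 is proved in Appendix A.

## 2. The One-to-All Problem

We use the model of combined frequencies of [18, Section 4]. The network $G=(I,L)$ has $m$ links and no isolated nodes. Each link $l$ has a time $t_l\ge0$ and a frequency $f_l\in(0,\infty]$. A link of finite frequency represents the boarding of a line. The other links involve no waiting and will be called *walk links*. Let $B_i$ be the set of boarding links leaving node $i$. We say that there are at most $\Delta$ *lines per stop* if $|B_i|\le\Delta$ for all $i$, where $\Delta\ge2$.

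The optimal expected travel time $u^r$ from the origin $s$ to a destination $r$ is the value of

$$\text{Min}\ \sum_{l\in L}t_lv_l+\sum_{i\in I}w_i \tag{P}$$

subject to $v\ge0$ being a unit flow from $s$ to $r$, $w\ge0$, and $v_l\le f_lw_i$ for $l\in B_i$.

In an acyclic network $u^r$ is the label $u_s$ given by $u_r=0$ and

$$u_i=\min\left\{\ \min_{l=(i,j),\ f_l=\infty}(t_l+u_j),\ \ \min_{\emptyset\ne A\subseteq B_i}\frac{1+\sum_{l=(i,j)\in A}f_l(t_l+u_j)}{\sum_{l\in A}f_l}\ \right\}. \tag{1}$$

Nodes from which $r$ cannot be reached have the label $\infty$.

The *one-to-all problem* asks for $u^r$ at every node $r$ reachable from $s$. Estimates $\hat u^r$ have *ratio* $\rho$ if $u^r\le\hat u^r\le\rho u^r$ for all these nodes.

A small example shows the difficulty. All times are zero and all lines have frequency 1. Two lines leave $s$, one for $X$ and one for $Y$, and $r$ is reached on foot from both. Then $u^X=u^Y=1$ and $u^r=1/2$. If the two lines leave instead from separate stops, both reached on foot from $s$, then $u^X$ and $u^Y$ are unchanged but $u^r=1$. The times to the predecessors of a node thus do not determine the time to that node. Reversing the first network does not help either, since it gives 1 instead of $1/2$.

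The following elementary bound is our point of comparison.

**Proposition 1:** Let $\pi^r$ be the shortest path length from $s$ to $r$ for the link lengths $t_l+1/f_l$. Then $u^r\le\pi^r\le\Delta u^r$.

**Proof:** A simple shortest path gives a feasible solution of (P) of cost $\pi^r$. Conversely, an optimal solution $(v,w)$ contains a unit flow, so

$$\pi^r\le\sum_l(t_l+1/f_l)v_l\le\sum_lt_lv_l+\Delta\sum_iw_i\le\Delta u^r.\qquad\square$$

The ratio $\Delta$ is therefore obtained in $O(m\log m)$ operations by ignoring the possibility of combining lines.

## 3. Monotone Programs

Fix the graph, the frequencies and the origin, and regard the link times as inputs. This is the situation in successive iterations of an equilibrium assignment.

A *monotone program* is a finite sequence of *values*. Each value is an input, a constant, or a *step* $\psi(x',x'')$, where $x'$ and $x''$ are earlier values and $\psi$ is any real function nondecreasing in both arguments. Each step may use a different function. Certain values are designated as outputs. The program has ratio $\rho$ if its outputs have that ratio for all nonnegative link times.

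These programs are the monotone real circuits of [12,16], with real inputs. They may use sums, minima, maxima, weighted means and rounding, and any amount of preprocessing of the graph is free. The sequence of operations may not depend on the link times, so a priority queue is excluded.

On an acyclic network no priority queue is needed. For fixed $\Delta$, recursion (1) is a monotone program with $O(m)$ steps for all origins and one destination. If $\Delta$ is arbitrary and the finite frequencies are equal, $O(m\log^2m)$ steps suffice, because the best set $A$ of each size is found with a sorting network [6]. The lengths $\pi^r$ are computed for all destinations in $O(m)$ steps.

Our lower bounds use the following family of sets. Let $D\ge2$ be an integer, $q$ a prime and $K$ a positive integer, with

$$N=q^D,\qquad k=25D^3,\qquad K\le q^{1/(8D^2)}. \tag{2}$$

A *switch* is a triple $(j,z,\sigma)$ with $1\le j\le N$, $1\le z\le K$ and $\sigma\in\mathbb F_q$. Let $R$ be the set of the $N$ polynomials over $\mathbb F_q$ of degree less than $D$, and put

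$$S(j,r)=\{(j,z,r(z)):1\le z\le K\},\qquad 1\le j\le N,\ r\in R. \tag{3}$$

Sets belonging to different pairs $(j,r)$ share fewer than $D$ switches. A set of switches is *sparse* if it meets each $S(j,r)$ in at most $k$ elements.

Suppose that each switch controls its own input of a program. That input takes a lower value when the switch is *open* and a higher value when it is *closed*. All other inputs are held constant. We write $x(W)$ for the value $x$ when $W$ is the set of open switches.

**Proposition 2:** Suppose that a monotone program contains, for each $r\in R$, a value $x_r$ such that

$$x_r(S(j,r))<x_r(W)\qquad\text{for all } j \text{ and all sparse } W. \tag{4}$$

If $q$ exceeds a bound depending only on $D$, the program has at least $q^{2D-2}$ steps.

The proof is given in Appendix A.

## 4. The Best Attainable Ratio

A single stop distinguishes poorly between all of its lines being useful and only some of them being useful. We show that a tree of stops amplifies this distinction to almost the full factor $\Delta$.

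Let $\lambda$ be a positive integer and $K=\Delta^\lambda$. Take finite sets $J$, $\Sigma$ and $R$, where each $r\in R$ has an associated word $(r(1),\dots,r(K))\in\Sigma^K$. The *tree network* has the following parts.

- For each $j\in J$ there is a complete $\Delta$-ary tree of depth $\lambda$, directed toward its leaves $(j,z)$, $1\le z\le K$. Each tree link is a line with time 0 and frequency 1.
- The origin is joined to each root by a walk link of time 0.
- For each $z$ and each $\sigma\in\Sigma$ there is a hub $[z,\sigma]$. Each leaf $(j,z)$ is joined to each hub $[z,\sigma]$ by a walk link, the switch $(j,z,\sigma)$. Its time is 0 when open and $\lambda$ when closed.
- Each $r\in R$ is a destination, reached from the $K$ hubs $[z,r(z)]$ by walk links of time 0.

The network is acyclic and has at most

$$|J|(1+2K+K|\Sigma|)+K|R| \tag{5}$$

links. Define $S(j,r)$ as in (3).

**Proposition 3:** Fix $r\in R$ and $k\ge1$. If all switches of some $S(j,r)$ are open, then $u^r\le\lambda/\Delta$. If every $S(j,r)$ has at most $k$ open switches, then $u^r\ge\lambda-\ln k$.

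**Proof:** The label of the leaf $(j,z)$ is the time of the switch $(j,z,r(z))$, and $u^r$ is the smallest label of a root. In the first case, the traveler who accepts all lines of tree $j$ waits $1/\Delta$ at each of $\lambda$ stops.

For the second case, consider a tree node of height $e$ whose subtree has $n$ leaves of label 0. If $n=0$, its label is at least $\lambda$. We claim that for $n\ge1$ its label is at least $e-\ln n$. This is true at the leaves.

At an inner node, (1) minimizes $(1+\sum_{c\in A}u_c)/|A|$ over nonempty sets $A$ of children. Let $n_c$ be the count of child $c$, and let $A'=\{c\in A:n_c\ge1\}$. If $A'$ is empty, the value of $A$ is at least $\lambda\ge e$. Otherwise it is a weighted mean of the value of $A'$ and of labels that are at least $\lambda$. It therefore suffices to bound the value of $A'$.

Put $a=|A'|$. By induction and the concavity of the logarithm, this value is at least

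$$\frac1a+e-1-\frac1a\sum_{c\in A'}\ln n_c\ \ge\ e-\ln n+\Big(\ln a+\frac1a-1\Big)\ \ge\ e-\ln n.$$

Applying the claim to the roots completes the proof. □

**Proposition 4:** For all $\delta,\varepsilon\in(0,1)$ there are constants $\gamma>0$, $\lambda$ and $m_0$ with the following property. For every $m\ge m_0$ and every integer $\Delta$ with $2\le\Delta\le m^\gamma$, there is an acyclic network with at most $m$ links and at most $\Delta$ lines per stop, on which every monotone program of ratio $(1-\delta)\Delta$ for the one-to-all problem has at least $m^{2-\varepsilon}$ steps. All lines have the same frequency, and no path has more than $\lambda$ boardings.

**Proof:** Set

$$D=\lceil6/\varepsilon\rceil,\qquad k=25D^3,\qquad \lambda=\Big\lfloor\frac{\ln k}{\delta}\Big\rfloor+1,\qquad \gamma=\frac1{16D^2(D+2)\lambda}.$$

By Bertrand's postulate there is a prime $q$ between $\frac12m^{1/(D+2)}$ and $m^{1/(D+2)}$. Then $K=\Delta^\lambda\le(2q)^{1/(16D^2)}\le q^{1/(8D^2)}$, so (2) holds.

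Build the tree network with $J=\{1,\dots,N\}$, $\Sigma=\mathbb F_q$, and the polynomials of Section 3 as destinations. By (5) it has at most $5NKq\le q^{D+2}\le m$ links when $m$ is large.

Let $x_r$ be the output for destination $r$. For every $j$ and every sparse $W$, Proposition 3 gives

$$x_r(S(j,r))\le(1-\delta)\lambda<\lambda-\ln k\le x_r(W).$$

By Proposition 2 the number of steps is at least

$$q^{2D-2}\ge4^{-D}m^{2-6/(D+2)}.$$

Since $6/(D+2)<\varepsilon$, this exceeds $m^{2-\varepsilon}$ for large $m$. □

For fixed $\Delta$, this determines the exponent of monotone programs on acyclic networks for every fixed ratio $\rho\ge1$, as shown in Table 1.

| Problem | Steps sufficient | Steps necessary in the worst case |
|---|---|---|
| All origins to one destination, exact | $O(m)$ | $\Omega(m)$ |
| One origin to all destinations, $\rho\ge\Delta$ | $O(m)$ | $\Omega(m)$ |
| One origin to all destinations, $\rho<\Delta$ | $O(m^2)$ | $m^{2-o(1)}$ |

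Table 1. Size of Monotone Programs (the linear lower bounds hold already on a path)

Proposition 4 also excludes a more ingenious reversal of the network. Suppose that an auxiliary acyclic network, with a bounded number of lines per stop, is built from the graph of $G$, each of its link times being a constant or a link time of $G$. If its labels toward one destination always estimate the $u^r$ with ratio $(1-\delta)\Delta$, then (1) turns it into a monotone program. For the networks of Proposition 4 it must therefore have $\Omega(m^{2-\varepsilon})$ links.

## 5. Special Case of a Corridor

Tree networks contain a great many lines. We now show that six lines are enough to make the exact problem hard.

A *corridor* has stops $0,1,\dots,n$ and $h$ lines of frequency 1, all running from stop 0 to stop $n$. Each line has its own time on each section between consecutive stops. The lines in a set $C_p$ call at stop $p$, and the others pass without stopping. The origin is stop 0, and the destinations are stops. The link representation is acyclic and has $O(hn)$ links.

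Let $a_i$ be the remaining expected time of a passenger aboard line $i$. Just before the destination $r$, we have $a_i=0$ for $i\in C_r$ and $a_i=\infty$ otherwise. Recursion (1) then moves toward the origin. A section adds its times to the $a_i$. An intermediate stop $p$ replaces each $a_i$, $i\in C_p$, by $\min\{a_i,\varphi_p\}$, where

$$\varphi_p=\min_{\emptyset\ne A\subseteq C_p}\frac{1+\sum_{i\in A}a_i}{|A|}. \tag{6}$$

At the origin, $u^r=\varphi_0$.

**Proposition 5:** Let $\alpha^1,\dots,\alpha^N,\beta^1,\dots,\beta^N\in\{0,1\}^d$, and put $\tau=4^{-d-2}$ and $\theta=2^{-d}\tau$. There is a corridor with six lines and $O(Nd)$ stops whose last $N$ stops, indexed by $r=1,\dots,N$, satisfy

$$u^r=\begin{cases}\kappa_r&\text{if }\alpha^j\cdot\beta^r=0\text{ for some }j,\\ \kappa_r+\theta&\text{otherwise.}\end{cases} \tag{7}$$

The numbers $\kappa_r$ do not depend on the $\alpha^j$. These vectors enter only through $Nd$ different section times, each of the form $\text{constant}+\tau\alpha^j_z$. All section times are multiples of $\theta$ between 1 and an absolute constant. The corridor and the $\kappa_r$ are computed in $O(Nd)$ arithmetic operations.

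**Proof:** We describe the corridor from its far end toward the origin, as a sequence of operations on $(a_1,\dots,a_6)$. We allow negative times at first. Adding a constant $c$ to all section times only adds $cp$ to the time needed to reach stop $p$.

*Available operations.* A section can shift each $a_i$ by any constant, and consecutive shifts are merged into one section. Let $A$ consist of one or two lines with labels in $[-\frac14,\frac14]$, and let $\mu$ be the mean of these labels. Let $i\notin A$ with $a_i\ge-\frac14$. Shift the lines of $A$ by $-1/|A|$, insert a stop served by $A\cup\{i\}$, and shift them back.

In (6) the set $A$ now has value $\mu$. A nonempty proper subset of $A$ has value at least $\frac14\ge\mu$. A set containing $i$ has value $1+a_i$, or a weighted mean of $a_i$ and one of the preceding values. Hence $\min\{a_i,\mu\}\le\varphi_p\le\mu$. The shifted labels of $A$ are at most $-\frac14$, so the stop does not change them. The only effect is

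$$a_i:=\min\{a_i,\mu\}. \tag{8}$$

If $a_i$ is first shifted by $+1$, the effect is

$$a_i:=\mu. \tag{9}$$

*Encoding a destination.* Let $c_z=4^{-z-1}$, so that $\tau=c_{d+1}$. For $\beta\in\{0,1\}^d$ define

$$\xi_{d+1}=0,\qquad \xi_z=(-1)^{\beta_z}\,2(c_{z+1}-\xi_{z+1}),\qquad y(\beta)=\xi_1. \tag{10}$$

Downward induction shows that, for $z\le d$, $\xi_z$ is a multiple of $\tau$ with $0<|\xi_z|<c_z$. It is negative exactly when $\beta_z=1$.

The last $N$ stops are served by lines 1 and 2 only. Put $y_0=0$ and $y_r=y(\beta^r)$. On the section ending at destination $r$, line 1 has time $y_r-y_{r-1}$ and the other lines have time 0. At these stops $|a_1-a_2|\le\frac18$, so (6) gives $\varphi_p\ge\max\{a_1,a_2\}$ and no label changes. For destination $r$, the recursion therefore leaves this part of the corridor with

$$a=(y_r,0,\infty,\infty,\infty,\infty).$$

*Testing one vector.* For $\alpha\in\{0,1\}^d$, let $P_1=y(\beta)$, $Q_1=0$, and

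$$P_{z+1}=\min\{P_z+\tau\alpha_z,\,Q_z\}+c_{z+1},\qquad Q_{z+1}=\tfrac12(P_z+Q_z),\qquad z=1,\dots,d. \tag{11}$$

Put $\Phi(\alpha,\beta)=\frac12(P_{d+1}+Q_{d+1})$. Repeated folding of this kind is familiar from [7,22].

For $\alpha=0$ we have $P_{z+1}-Q_{z+1}=c_{z+1}-\frac12|P_z-Q_z|$, and hence $P_z-Q_z=\xi_z$ by (10). If $\alpha\cdot\beta=0$, the term $\tau$ is added only when $P_z>Q_z$, and it has no effect.

Otherwise let $z$ be the first index with $\alpha_z=\beta_z=1$. Then $P_z\le Q_z-\tau$, so $P_{z+1}$ exceeds its value for $\alpha=0$ by $\tau$. No term of (11) falls below its value for $\alpha=0$, and each later mean retains at least half of the increase. Thus

$$\Phi(\alpha,\beta)=\Phi(0,\beta)\ \text{ if }\alpha\cdot\beta=0,\qquad \Phi(\alpha,\beta)\ge\Phi(0,\beta)+\theta\ \text{ otherwise.} \tag{12}$$

*Assembling the corridor.* In one round of (11) the smaller term does not decrease, and the larger increases by at most $c_{z+1}$. All terms therefore lie in $[-\frac1{16},\frac1{12}]$, where (8) and (9) apply.

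The *block* of $\alpha$ first copies $a_1$ and $a_2$ to lines 4 and 5 by (9). It then carries out (11), keeping $P_z$ on line 4 and $Q_z$ alternately on lines 5 and 6. In each round the mean is written to the free line by (9), and line 4 is then updated by (8) and two shifts. The block ends with $a_3:=\min\{a_3,\Phi(\alpha,\beta)\}$, which is again (8). It has $O(d)$ stops and leaves $a_1$ and $a_2$ unchanged.

Use the block of the zero vector, shift $a_3$ by $\theta$, and then use the blocks of $\alpha^1,\dots,\alpha^N$. Let only line 3 call at the origin. Then

$$u^r=1+\min\Big\{\Phi(0,\beta^r)+\theta,\ \min_j\Phi(\alpha^j,\beta^r)\Big\},$$

and (12) gives (7). Each section combines a bounded number of shifts, each a multiple of $\theta$ of size at most 1. Adding a fixed integer to all section times brings them into the stated range. □

**Proposition 6:** For every $\varepsilon\in(0,1)$ and all large $n$, there is a corridor with six lines and at most $n$ stops on which every monotone program for the exact one-to-all times has at least $n^{2-\varepsilon}$ steps.

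**Proof:** Choose $D$, $k$ and $q$ as in Proposition 4, with $n$ in place of $m$, and let $K=k+1$. Then (2) holds for large $n$. Apply Proposition 5 with $d=Kq$ coordinates $(z,\sigma)$. Let $\beta^r$ have its ones at the coordinates $(z,r(z))$. Let $\alpha^j$ have a one at $(z,\sigma)$ exactly when the switch $(j,z,\sigma)$ is closed.

Then $\alpha^j\cdot\beta^r=0$ exactly when all switches of $S(j,r)$ are open. A sparse set contains no $S(j,r)$, because $K>k$. Hence (7) implies (4). For large $n$ the corridor has $O(q^{D+1})\le n$ stops, and the program has at least $q^{2D-2}\ge n^{2-\varepsilon}$ steps. □

The difference $\theta$ in (7) is very small. The next result shows that, on a corridor, a fixed relative error removes the difficulty if table lookups are allowed.

**Proposition 7:** Fix $h$, and suppose that all section times lie in $[1/U,U]$, where $U\ge2$. For $0<\varepsilon\le1$, estimates of ratio $1+\varepsilon$ for all stops can be computed with

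$$O\big(n\log n\cdot(\varepsilon^{-1}\log n\,\log(nU))^h\big)$$

arithmetic operations, roundings and table lookups.

**Proof:** Let $F_p(a)$ be the label of the origin when the labels just before stop $p\ge1$ are $a$. Obtain $p^-$ from $p$ by replacing the lowest one in its binary expansion by zero. If $p^-=0$, then $F_p$ is evaluated in $O(p)$ operations. Otherwise $F_p=F_{p^-}\circ T_p$, where $T_p$ is evaluated in $O(p-p^-)$ operations. Each of these maps $T$ is nondecreasing and satisfies $T(ca)\le cT(a)$ for $c\ge1$.

Put $\ell=\lfloor\log_2n\rfloor+1$ and $\omega=1+\varepsilon/(2\ell)$, so that $\omega^\ell\le1+\varepsilon$. Let $\Gamma$ consist of $0$, $\infty$ and the numbers $\omega^i/U$, $i\ge0$, up to the first that reaches $2n(U+1)$. For increasing $p$ and all $a\in\Gamma^h$, tabulate

$$H_p(a)=F_p(a)\ \text{ if }p^-=0,\qquad H_p(a)=H_{p^-}(\lceil T_p(a)\rceil)\ \text{ otherwise},$$

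where each coordinate is rounded up to $\Gamma$. Since $\sum_p(p-p^-)=O(n\log n)$, this has the stated cost. The estimate for $r$ is $H_r(a)$, with $a_i=0$ on $C_r$ and $a_i=\infty$ elsewhere.

This entry results from fewer than $\ell$ roundings. At stops before $r$, all finite true labels lie in $[1/U,\,n(U+1)]$. By induction, the vector after $i$ roundings lies between the true vector and $\omega^i$ times it, and its finite coordinates stay within the range of $\Gamma$. The estimate thus lies between $u^r$ and $\omega^\ell u^r$. □

## 6. Extension to Arbitrary Algorithms

We now allow branching, subtraction and any other operation. The bounds then become conditional.

The *orthogonal vectors problem* asks whether two lists of $N$ vectors in $\{0,1\}^d$ contain a pair $\alpha,\beta$, one from each list, with $\alpha\cdot\beta=0$. The *orthogonal vectors hypothesis* (see [21]) states that there is no $\varepsilon>0$ for which the problem can be solved in time $O(N^{2-\varepsilon})$ in dimension $c\log N$ for every constant $c$. To our knowledge it is open. Related hypotheses have recently been refuted [3], and a refutation of the exponential time hypothesis has been announced [15]. We therefore state the results as reductions. The conclusion of either one would contradict the orthogonal vectors hypothesis.

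**Proposition 8:** Fix $\Delta\ge2$, $1\le\rho<\Delta$ and $\varepsilon\in(0,1)$. Suppose that an algorithm attains ratio $\rho$ for the one-to-all problem in time $O(m^{2-\varepsilon})$ on acyclic networks with at most $\Delta$ lines per stop, unit line frequencies and integer times at most $m$. Then the orthogonal vectors problem in dimension $d\le(\log N)^{3/2}$ can be solved in time $N^{2-\varepsilon+o(1)}$.

**Proof:** We combine Proposition 3 with the polynomial test of Aaronson and Wigderson [1], used as in [2]. Put

$$g=\lceil\sqrt d\,\rceil,\qquad k=2g,\qquad \lambda=\Big\lfloor\frac{\ln k}{1-\rho/\Delta}\Big\rfloor+1,\qquad K=\Delta^\lambda.$$

Choose a prime $q$ with $\max\{K,g\}<q\le2\max\{K,g\}$. Both $K$ and $q$ are $(\log N)^{O(1)}$.

Pad each vector with zeros and write it as a $g\times g$ array. Let $P_i^\alpha$ be the polynomial over $\mathbb F_q$ of degree less than $g$ with $P_i^\alpha(z)=\alpha_{iz}$ for $1\le z\le g$, and define $P_i^\beta$ likewise. Since $q>g$, the polynomial

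$$Q_{\alpha\beta}=\sum_{i=1}^gP_i^\alpha P_i^\beta$$

vanishes at all of $1,\dots,g$ exactly when $\alpha\cdot\beta=0$.

Build a tree network as follows. The set $J$ consists of the pairs $(\alpha,Q)$, where $\alpha$ is in the first list and $Q$ is one of the $q^{g-1}$ polynomials of degree at most $2g-2$ that vanish at $1,\dots,g$. The alphabet is $\Sigma=\mathbb F_q^g$. The destinations are the vectors $\beta$ of the second list, the $z$-th letter of $\beta$ being $(P_1^\beta(z),\dots,P_g^\beta(z))$. The switch $((\alpha,Q),z,\sigma)$ is open when $\sum_iP_i^\alpha(z)\sigma_i=Q(z)$. Since $q^{2g}=N^{o(1)}$, the network is built in time $N^{1+o(1)}$.

The open switches of $S((\alpha,Q),\beta)$ correspond to the roots of $Q_{\alpha\beta}-Q$ among $1,\dots,K$. If $\beta$ is orthogonal to some $\alpha$, the choice $Q=Q_{\alpha\beta}$ opens all of them, and the estimate for $\beta$ is at most $\rho\lambda/\Delta$. Otherwise every $Q_{\alpha\beta}-Q$ is nonzero and has fewer than $k$ roots. The estimate is then at least $\lambda-\ln k>\rho\lambda/\Delta$. One call to the algorithm decides the instance. □

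**Proposition 9:** Fix $\varepsilon\in(0,1)$. Consider corridors with six lines, $n$ stops and section times given as $b$-bit binary fractions, with a demand of one trip from the origin to each of a given set of stops. Suppose that the optimal total travel time can be computed within $2^{-b}$ in time $n^{2-\varepsilon}b^{O(1)}$. Then the orthogonal vectors problem in any dimension $d$ can be solved in time $N^{2-\varepsilon}(d+\log N)^{O(1)}$.

**Proof:** Use Proposition 5, with $b=O(d)$ chosen so that $2^{-b}<\theta/2$. By (7) the total is $\sum_r\kappa_r$ plus $\theta$ times the number of vectors $\beta^r$ orthogonal to no $\alpha^j$. This number is recovered by rounding. □

## 7. Conclusions

We have given a precise form to the asymmetry noted in [18]. For monotone programs on acyclic networks with a fixed number $\Delta$ of lines per stop, the exact times to one destination have linear cost. From one origin, linear cost gives the ratio $\Delta$ of ordinary shortest paths. Any fixed improvement costs almost as much, in the worst case, as treating every destination separately. For exact times this is so even on a corridor with six lines. For arbitrary algorithms the corresponding statements rest on the orthogonal vectors hypothesis.

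These are worst-case results, and they do not say that a particular city network is hard. Proposition 7 shows that structure can help when a small error is accepted. It would be useful to know whether the ratio $\Delta$ can be improved in almost linear time on planar networks. We also do not know the smallest number of lines for which Proposition 6 holds.

## Appendix A. Proof of Proposition 2

The argument adapts Razborov's sunflower method [17] to many outputs. Graphs of polynomials were used in this setting by Andreev [5] and by Alon and Boppana [4]. Lower bounds for real-valued steps are due to Pudlák [16], Haken and Cook [12] and Jukna [13]. For recent bounds on orthogonal vectors in restricted models, see [10].

We use the sunflower lemma of Erdős and Rado [11]: among more than $a!(w-1)^a$ distinct sets of size $a$, there are $w$ sets whose pairwise intersections all coincide.

Suppose that the program has fewer than $q^{2D-2}$ steps. Treat the fixed inputs as constants, and discard the constants used by no step. No $x_r$ is discarded, since (4) with $W=\emptyset$ shows that it is not constant. There are at most $N^2$ switches, so at most $4N^2$ values remain. Each $x(W)$ is nonincreasing as $W$ grows. Below, $S$ ranges over the $N^2$ sets (3), indexed by their pairs $(j,r)$.

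*A family of test inputs.* Choose $W$ at random by opening each switch independently with probability $p=q^{-1/(4D^2)}$. By (2),

$$\text{Prob}\,[\,|W\cap S|\ge24D^3\,]\le(Kp)^{24D^3}\le N^{-3}.$$

Let $Y$ initially consist of all $W$ that meet every $S$ in fewer than $24D^3$ switches. Its probability is at least $1-1/N$.

For a value $x$ and a set $T\subseteq S$, define

$$E(x,S,T)=\{W\in Y:x(W\cup T)>x(S)\}.$$

As long as some $E(x,S,T)$ with $|T|\le2D$ is nonempty and has probability at most $N^{-6}$, remove it from $Y$. Probabilities always refer to the original distribution. Each triple is used at most once, and for large $q$ there are at most $4N^4(K+1)^{2D}\le N^5$ triples. The final $Y$ therefore has probability at least $1-2/N$. It is nonempty, and

$$|T|\le2D\ \text{ and }\ \text{Prob}\,E(x,S,T)\le N^{-6}\quad\Longrightarrow\quad E(x,S,T)=\emptyset. \tag{A1}$$

*Charging each set to a step.* Say that $T\subseteq S$ *suffices* for $(x,S)$ if $E(x,S,T)$ is empty. The set $S$ itself suffices. The *rank* of $x$ for $S$ is the smallest size of a sufficient set.

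A constant has rank 0. The input of a switch has rank at most 1: take $T$ to consist of that switch if it belongs to $S$, and $T=\emptyset$ otherwise. If $T'$ suffices for $(x',S)$ and $T''$ for $(x'',S)$, then by monotonicity $T'\cup T''$ suffices for $(\psi(x',x''),S)$. The rank of a step is thus at most the sum of the ranks of its arguments.

Let $S=S(j,r)$. For $W\in Y$ and $|T|\le D$ the set $W\cup T$ is sparse. By (4), the rank of $x_r$ for $S$ exceeds $D$. The first value of rank at least $D$ is therefore a step, and its rank is at most $2D-2$. Charge $S$ to this step, and choose for it a smallest sufficient set $T(S)$. Since $|T(S)|\ge D$, different pairs $(j,r)$ give different sets $T(S)$.

*Bounding the charge.* Put $w=\lceil6p^{-2D}\ln N\rceil$. Suppose that more than $2D\,(2D)!\,w^{2D}$ sets are charged to one step $x$. By the sunflower lemma, some $w$ of them, say $S_1,\dots,S_w$, have sets $T_i=T(S_i)$ of equal size with a common pairwise intersection $Z$. Number them so that $x(S_1)$ is the largest of the $x(S_i)$.

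If $W\in Y$ contains some $T_i\setminus Z$, then

$$x(W\cup Z)=x(W\cup T_i)\le x(S_i)\le x(S_1).$$

A member of $E(x,S_1,Z)$ thus contains none of the disjoint sets $T_i\setminus Z$. By independence,

$$\text{Prob}\,E(x,S_1,Z)\le(1-p^{2D})^w\le N^{-6}.$$

By (A1), $Z$ suffices for $(x,S_1)$. This is impossible, since $Z$ is a proper subset of $T_1$.

Each step is therefore charged at most $2D\,(2D)!\,w^{2D}=O(q(\ln q)^{2D})$ times, which is less than $q^2$ for large $q$. As $q^{2D}$ sets are charged, there are more than $q^{2D-2}$ steps, contrary to our assumption. □

## References

1. Aaronson S. and Wigderson A., "Algebrization: A New Barrier in Complexity Theory", ACM Transactions on Computation Theory 1, 2009.
2. Abboud A., Rubinstein A. and Williams R., "Distributed PCP Theorems for Hardness of Approximation in P", arXiv:1706.06407, 2017.
3. Alman J. and Vassilevska Williams V., "Truly Subquadratic 3SUM and Truly Subcubic APSP via Triangles in Sparse Lopsided Graphs", arXiv:2610.06783, 2026.
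4. Alon N. and Boppana R.B., "The Monotone Circuit Complexity of Boolean Functions", Combinatorica 7, 1987.
5. Andreev A.E., "On a Method for Obtaining Lower Bounds for the Complexity of Individual Monotone Functions", Soviet Mathematics Doklady 31, 1985.
6. Batcher K.E., "Sorting Networks and Their Applications", AFIPS Spring Joint Computer Conference, 1968.
7. Ben-Tal A. and Nemirovski A., "On Polyhedral Approximations of the Second-Order Cone", Mathematics of Operations Research 26, 2001.
8. Borassi M., "A Note on the Complexity of Computing the Number of Reachable Vertices in a Digraph", Information Processing Letters 116, 2016.
9. Chatterjee K., Dvořák W., Henzinger M. and Svozil A., "Algorithms and Conditional Lower Bounds for Planning Problems", arXiv:1804.07031, 2018.
10. Choudhury T., Limaye N., Sreenivasaiah K. and Srinivasan S., "New and Improved Concrete Lower Bounds for Orthogonal Vectors", arXiv:2607.23799, 2026.
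11. Erdős P. and Rado R., "Intersection Theorems for Systems of Sets", Journal of the London Mathematical Society 35, 1960.
12. Haken A. and Cook S.A., "An Exponential Lower Bound for the Size of Monotone Real Circuits", Journal of Computer and System Sciences 58, 1999.
13. Jukna S., "Combinatorics of Monotone Computations", Combinatorica 19, 1999.
14. Nguyen S. and Pallottino S., "Equilibrium Traffic Assignment for Large Scale Transit Networks", European Journal of Operational Research 37, 1988.
15. OpenAI, "The Exponential Time Hypothesis is False", preprint, github.com/openai/math, 2026.
16. Pudlák P., "Lower Bounds for Resolution and Cutting Plane Proofs and Monotone Computations", Journal of Symbolic Logic 62, 1997.
17. Razborov A.A., "Lower Bounds for the Monotone Complexity of Some Boolean Functions", Soviet Mathematics Doklady 31, 1985.
18. Spiess H., "On Optimal Route Choice Strategies in Transit Networks", Publication 286, Centre de recherche sur les transports, Université de Montréal, 1983.
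19. Spiess H. and Florian M., "Optimal Strategies: A New Assignment Model for Transit Networks", Transportation Research B 23, 1989.
20. Wegener I., "Boolean Functions Whose Monotone Complexity Is of Size n²/log n", Theoretical Computer Science 21, 1982.
21. Williams R., "A New Algorithm for Optimal 2-Constraint Satisfaction and Its Implications", Theoretical Computer Science 348, 2005.
22. Yarotsky D., "Error Bounds for Approximations with Deep ReLU Networks", Neural Networks 94, 2017.
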